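\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\A{\mathcal A}
\def\E{\mathbf E}
\def\qed{\hfill$\square$}

\begin{document}

\title{Error Bounds for Universal Prediction of Nonbinary Sequences
when Only the Best Guess Is Computable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Solomonoff's predictor $\Theta_\xi$ is asymptotically as accurate as the
informed predictor $\Theta_\mu$ if the source $\mu$ is computable. We
determine how much of this survives if only $\Theta_\mu$ is computable. On
every individual sequence, $\Theta_\xi$ makes asymptotically at most twice as
many errors as any computable predictor. If $\Theta_\mu$ is right with
frequency $h$, then $\Theta_\xi$ is right with frequency at least $f_N(h)$,
where $N$ is the alphabet size and $f_N$ is the polygon through $(1/N,1/N)$ and
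the points $(2^r,1)/(r2^r+1)$, $0\le r<N$. This holds along any computable
selection of steps, and in that generality the whole polygon is optimal for
every universal prior. In particular, the worst ratio of correct predictions is
exactly $2^{1-N}$. Even if all symbols are predicted, every universal prior has
a linear error excess on some source whose best guess is always $0$.
\end{abstract}

\section{Introduction}

Let $\Theta_\rho$ guess the next symbol that is most probable under $\rho$.
Hutter \cite{Hut01} proved for every finite alphabet that, if $\xi\ge w\mu$,
the $\mu$-expected numbers of errors in $n$ steps satisfy
\begin{equation}\label{hutter}
 E_{n\Theta_\xi}\le E_{n\Theta_\mu}
 +2\sqrt{E_{n\Theta_\mu}\ln(1/w)}+2\ln(1/w).
\end{equation}
For Solomonoff's prior $\xi$ this covers all computable $\mu$. The benchmark
$\Theta_\mu$, however, uses very little of $\mu$. It only needs to know which
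symbol is most probable, and this can be simple even if the probabilities
are uncomputable. \emph{How well does $\Theta_\xi$ predict if only $\Theta_\mu$
is computable?}

There are four results. Theorem \ref{thSeq} bounds the errors of $\Theta_\xi$
by about twice those of any computable predictor, on every sequence. This says
nothing once the best guess is wrong half of the time, which is common for
nonbinary alphabets. Theorem \ref{thHit} covers that range by a family of
inequalities, one for each additional symbol. Theorem \ref{thSharp} shows that,
for prediction at selected steps, these give the exact worst case for every
universal prior. Theorem \ref{thAll} shows that the error ratio need not tend
to $1$ in the setting of \cite{Hut01}, where every symbol is predicted. The
guarantees are proved in Section \ref{secErr} and the converses in Section
\ref{secTight}.

The usual guarantees pass through logarithmic loss. The extension of
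(\ref{hutter}) to sources outside the model class \cite{Hut03} needs sublinear
relative entropy to give a sublinear excess. If a computable predictor makes $e$
errors in $n$ steps, the halving argument bounds the errors of $\Theta_\xi$ only
by $O(e\log(nN/e)+\log n)$. Gr\"unwald and Langford \cite{GL07} showed that such
an entropy-type loss does occur for misspecified Bayesian classifiers. Theorem
\ref{thSeq} removes it for universal priors. Computable patterns that hold
\emph{without} error are learned by $\Theta_\xi$ \cite{LHG11}; see \cite{BK26}
for quantitative bounds. A diagonal sequence rules out vanishing regret on all
sequences \cite[App.~B.5]{EHS26}, but the best guess on that sequence is
uncomputable, so it does not decide our question.

Our multiplicative bets follow the weighted majority method \cite{LW94}, which
attains the factor $2$ with a predictor designed for the purpose. One step
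resembles online covering \cite{BN09}. For the converses we move mass down a
tree in response to the enumeration of $\xi$. This kind of game goes back to
G\'acs \cite{Gac83}, and related constructions disturb the predictions of $\xi$
on random sequences \cite{HM07,LH15}. For background see \cite{LV08}.

\section{Setup}

\subsection{Strings and Universal Priors}

Let $\A=\{0,\dots,N-1\}$ with $N\ge2$. We view strings as nodes of a tree. A
semimeasure is a function $\nu:\A^*\to[0,1]$ with $\nu(u)\ge\sum_a\nu(ua)$. It is
\emph{enumerable} if it is the limit of a computable nondecreasing sequence of
rational semimeasures. A function on a prefix-free set with sum at most $1$ is
regarded as a semimeasure by summing over extensions.

A \emph{universal prior} is an enumerable semimeasure $\xi$ that dominates every
enumerable semimeasure up to a constant factor. We fix approximations
$\xi_s\uparrow\xi$ with $\xi_0=0$. If an enumeration of $\nu$ can be computed
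from an object $p$, then \cite{LV08}
\begin{equation}\label{dom}
 \nu\le\exp(d)\,\xi\qquad\text{with}\qquad d=K(p)\ln2+O(1).
\end{equation}
Here $K$ is prefix complexity and the $O(1)$ depends only on $\xi$. A
\emph{universal mixture} is a mixture of all enumerable semimeasures with
positive enumerable weights. For the binary alphabet these are exactly
Solomonoff's priors, apart from the value at the empty string \cite{WSH11}.

\subsection{Errors and Hits}

A predictor is a map $P:\A^*\to\A$. The predictor $\Theta_\rho$ chooses an $a$
maximizing $\rho(ua)$, with ties broken arbitrarily. A source $\mu$ is any
probability measure on $\A^\infty$. We write $E_{nP}$ for the $\mu$-expected
number of errors of $P$ on the first $n$ symbols.

We also allow partial prediction, as suggested in \cite[Sec.~5.4]{Hut01}. A
\emph{selection} is a decidable set $I\subseteq\A^*$, and a prediction is made
after $u$ only if $u\in I$. The ordinary setting is $I=\A^*$. We always assume
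that $\mu$-almost every sequence has infinitely many prefixes in $I$. Let
$S_{nP}$ be the expected number of \emph{hits}, or correct predictions, among the
first $n$ predictions. We call $P$ \emph{optimal for $\mu$ on $I$} if
$\mu(uP(u))\ge\mu(ua)$ for all $u\in I$ and $a\in\A$. In that case
$S_{nP}=S_{n\Theta_\mu}$.

\section{Error Bounds}\label{secErr}

\subsection{A Bound for Every Sequence}

\begin{theorem}[Error bound]\label{thSeq}
Let $\xi$ be a universal prior and $P$ a computable predictor. On any string on
which $P$ makes $e$ errors, $\Theta_\xi$ makes at most
\[
 2e+4\sqrt{eD}+7D
\]
errors, where $D=3\ln(e+2)+K(P)\ln2+O(1)$.
\end{theorem}

The length of the string does not enter. The bound is concave in $e$, so for
every source $E_{n\Theta_\xi}\le(2+o(1))E_{nP}$ as $E_{nP}\to\infty$.

\subsection{A Bound on the Number of Hits}

\begin{theorem}[Hit bound]\label{thHit}
Let $\xi$ be a universal prior, $I$ a selection, and $P$ a computable predictor
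that is optimal for $\mu$ on $I$. For $1\le r<N$ and all $n\ge1$,
\begin{equation}\label{hit}
 S_{n\Theta_\xi}\ \ge\ \frac{(r+1)S_{n\Theta_\mu}-n}{2^r-1}-5\sqrt{nD},
\end{equation}
where $D=3\ln(n+1)+K(P,I,r)\ln2+O(1)$.
\end{theorem}

To interpret this, put
\[
 V_r=\Big(\frac{2^r}{r2^r+1},\frac1{r2^r+1}\Big),\qquad\text{so that}\qquad
 V_0,V_1,\ldots=(1,1),\ (\tfrac23,\tfrac13),\ (\tfrac49,\tfrac19),\
 (\tfrac8{25},\tfrac1{25}),\dots
\]
Let $f_N:[1/N,1]\to[0,1]$ be the piecewise linear function with vertices
$(1/N,1/N)$, $V_{N-1},\dots,V_0$. The main term of (\ref{hit}), divided by $n$,
is the line through $V_{r-1}$ and $V_r$. The remaining edge comes from the
trivial bound $S_{n\Theta_\xi}\ge n-(N-1)S_{n\Theta_\mu}$. Hence
\begin{equation}\label{polygon}
 S_{n\Theta_\xi}/n\ \ge\ f_N(S_{n\Theta_\mu}/n)-O\big(\sqrt{(\ln n)/n}\big).
\end{equation}
The minimum of $f_N(h)/h$ is $2^{1-N}$, attained at $V_{N-1}$.

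\subsection{Betting on an Enumeration}

We would like to multiply $\xi$ by bets that gain whenever $\Theta_\xi$ does
badly, and then apply (\ref{dom}). But $\Theta_\xi$ is uncomputable, and mass
spent on an early approximation of it cannot be withdrawn. The following lemma
pays for all approximations at once.

\begin{lemma}\label{lemBet}
Let $0=\xi^0\le\xi^1\le\dots\le\xi^T$ be semimeasures. For every string $u$ and
$1\le i\le T$ let $G(u,i)\subseteq(0,\infty)^\A$ be convex. Suppose that for
every $u$ and $t\le T$ there are $g^t_i\in G(u,i)$, $1\le i\le t$, componentwise
nonincreasing in $i$, with
\begin{equation}\label{budget}
 \sum_a\sum_{i\le t}g^t_i(a)\,[\xi^i(ua)-\xi^{i-1}(ua)]\ \le\ \xi^t(u).
\end{equation}
Then there are $g_{u,i}\in G(u,i)$ whose products
$W_x(i)=\prod_{k\le|x|}g_{x_{<k},i}(x_k)$ satisfy
$\sum_{x\in X}\max_iW_x(i)\xi^i(x)\le1$ for every prefix-free set $X$.
\end{lemma}

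\noindent{\sl Proof.} We define $W_u(i)$, positive and nonincreasing in $i$, by
induction on $|u|$. At the root it is $1$. Given $W_u$, put $W_u(T+1)=0$ and
\[
 \omega_t=W_u(t)-W_u(t+1)\ge0,\qquad
 W_{ua}(i)=\sum_{t\ge i}\omega_t\,g^t_i(a).
\]
This is again positive and nonincreasing. Since $\sum_{t\ge i}\omega_t=W_u(i)$,
the vector $g_{u,i}=(W_{ua}(i)/W_u(i))_a$ lies in $G(u,i)$. Let
$\Phi(u)=\sum_iW_u(i)[\xi^i(u)-\xi^{i-1}(u)]$. By (\ref{budget}),
\[
 \sum_a\Phi(ua)\le\sum_t\omega_t\,\xi^t(u)=\Phi(u),
\]
so $\Phi$ is a semimeasure. Monotonicity of $W_x$ gives
$\Phi(x)\ge W_x(i)\xi^i(x)$ for all $i$. \qed

\medskip
When the node $u$ is fixed, we abbreviate $P(u)$ to $P$.

\subsection{Proof of Theorem \ref{thSeq}}

Fix integers $1\le j\le m$. Call $u$ \emph{contested} at stage $s$ if
\[
 (j+1)\,\xi_s(uP)<(j+2)\sum_{b\ne P}\xi_s(ub).
\]
Put $\gamma_{u,s}(b)=j/(j+1)$ for $b\ne P$. Put $\gamma_{u,s}(P)=(j+3)/(j+2)$ if
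$u$ is contested at stage $s$, and $\gamma_{u,s}(P)=1$ otherwise.

We apply Lemma \ref{lemBet} to $\xi_1,\dots,\xi_T$ with
$G(u,s)=\{g:g\ge\gamma_{u,s}\}$. Given $t$, let $\tau$ be the last contested
stage up to $t$, or $0$ if there is none. Take $g^t_s(b)=j/(j+1)$ for $b\ne P$
and $g^t_s(P)=1+\mathbf 1[s\le\tau]/(j+2)$. The left side of (\ref{budget}) is
\[
 \sum_a\xi_t(ua)+\frac{\xi_\tau(uP)}{j+2}-\sum_{b\ne P}\frac{\xi_t(ub)}{j+1}
 \ \le\ \xi_t(u).
\]
The strings that end with the $m$-th error of $P$ form a decidable prefix-free
set $X_m$. Letting $T\to\infty$, we see that the enumerable function
\[
 \nu_{m,j}(x)=\sup_s\ \xi_s(x)\prod_k\gamma_{x_{<k},s}(x_k),\qquad x\in X_m,
\]
has sum at most $1$. Mix these with weights $1/(m^2(m+1))$. By (\ref{dom}),
$\nu_{m,j}\le\exp(D)\xi$ for $m=e+1$. We may assume $D\ge3$.

Append to the given string one symbol on which $P$ errs, obtaining $x\in X_m$.
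Let $B$ count the steps at which $P$ is right and $\Theta_\xi$ is wrong. At such
a step $\xi(ub)\ge\xi(uP)>0$ for some $b\ne P$, so $u$ is contested at all large
stages. Letting $s\to\infty$ gives
\[
 \frac B{j+3}-\frac mj\ \le\ B\ln\frac{j+3}{j+2}-m\ln\frac{j+1}j\ \le\ D.
\]
With $j=\lceil\sqrt{3m/D}\,\rceil$ we get
$B\le m+2\sqrt{3mD}+4D\le e+4\sqrt{eD}+7D$. On the given string $\Theta_\xi$
makes at most $e+B$ errors. \qed

\subsection{Proof of Theorem \ref{thHit}}

The bets used here depend on the future of the enumeration. We first construct
them with hindsight and then remove the hindsight.

Fix $n$, let $C=2^r-1$, and let $\eta=1/j$ with $2\le j\le n+1$. Let $X$ be the
decidable prefix-free set of strings that end with the $n$-th predicted symbol.
A \emph{test} is a triple $(s,\mu',\ell)$ of the following kind.
\begin{itemize}
\item $\mu'$ is a rational probability distribution with finite support in $X$,
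$P$ is optimal for $\mu'$ on $I$, and $\xi_s>0$ on the support.
\item $\ell$ assigns a symbol to each $u\in I$ that is a proper prefix of a
string in the support, and $\xi_s(u\ell(u))\ge(1-\eta)\xi_s(uP)$.
\end{itemize}
Its \emph{deficit} is $\Delta=((r+1)S_{nP}-n)/C-S_{n\ell}$, computed under
$\mu'$.

\paragraph{Step 1: with hindsight.} We claim that for every finite list of tests
there is $\nu^*\ge0$ on $X$, with sum at most $1$, such that each listed test
satisfies
\begin{equation}\label{offline}
 \E_{\mu'}\ln(\nu^*/\xi_s)\ \ge\ \eta\Delta-2\eta^2n .
\end{equation}
Sort the tests $(s_i,\mu_i,\ell_i)$ by stage and put $\xi^i=\xi_{s_i}$. Set
$\ell_i(u)=P(u)$ where $\ell_i$ is undefined. For $u\notin I$ let $G(u,i)$
contain only the constant vector $1$. For $u\in I$ let it consist of all
$g\in[1-\eta,1+\eta]^\A$ such that
\begin{equation}\label{valid}
 \sum_ap_a(g(a)-1)\ \ge\
 \eta\Big(\frac{(r+1)p_P-1}C-p_{\ell_i(u)}\Big)-\eta^2
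\end{equation}
for every probability vector $p$ with $p_P=\max_ap_a$. This set is convex.

Fix $u\in I$ and $t$. For $b\ne P$ let $\tau_b$ be the last $i\le t$ with
$\ell_i(u)=b$, or $0$ if there is none. Choose $r$ of these symbols with the
largest values of $\tau$, and number them so that
$\tau_{b_1}\le\dots\le\tau_{b_r}$. Put $\kappa_{b_k}=2^{k-1}$, and $\kappa_b=1$
for all other $b\ne P$. Define
\[
 m_i=\sum_{k:\,\tau_{b_k}\ge i}2^{k-1},\qquad
 g^t_i(P)=1+\frac{\eta(1-\eta)m_i}C,\qquad
 g^t_i(b)=1-\frac{\eta\kappa_b}C\quad(b\ne P).
\]
These vectors lie in $[1-\eta,1+\eta]^\A$ and are nonincreasing in $i$. The left
side of (\ref{budget}) equals
\[
 \sum_a\xi^t(ua)+\frac\eta C\Big[\sum_{k=1}^r\kappa_{b_k}(1-\eta)\,
 \xi^{\tau_{b_k}}(uP)-\sum_{b\ne P}\kappa_b\,\xi^t(ub)\Big].
\]
The bracket is at most $0$ by the definition of a test, so (\ref{budget}) holds.

For (\ref{valid}) write $\ell=\ell_i(u)$. Since $m_i\le C$ and
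$\sum_{b\ne P}p_b=1-p_P$, it suffices to show
\begin{equation}\label{key}
 rp_P+\sum_{b\ne P}(\kappa_b-1)p_b\ \le\ m_ip_P+Cp_\ell .
\end{equation}
Note that $r+\sum_{b\ne P}(\kappa_b-1)=C$. If $\ell=P$, the left side is at most
$Cp_P$ and we are done. If $\ell\ne P$, then $\tau_\ell\ge i$. This gives
$m_i\ge2^r-2^{k-1}$ if $\ell=b_k$, and $m_i=C$ if $\ell$ is none of the $b_k$.
In both cases $m_i\ge C-(\kappa_\ell-1)$. The left side of (\ref{key}) is at
most $(C-(\kappa_\ell-1))p_P+(\kappa_\ell-1)p_\ell$, so (\ref{key}) follows.

Lemma \ref{lemBet} now provides $\nu^*(x)=\max_iW_x(i)\xi^i(x)$. We have
$\ln g\ge g-1-\eta^2$ for $|g-1|\le\eta\le\frac12$. Apply (\ref{valid}) with
$p_a=\mu_i(ua)/\mu_i(u)$ and sum over the $n$ predictions. This gives
$\E_{\mu_i}\ln W_x(i)\ge\eta\Delta_i-2\eta^2n$, which proves (\ref{offline}).

\paragraph{Step 2: without hindsight.} We enumerate a function $\nu$ on $X$.
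Start from a computable positive rational $\nu_0$ with sum at most $\frac12$.
Visit every test infinitely often, computing with increasing precision. Whenever
a visit verifies that the current $\nu$ satisfies
\begin{equation}\label{violated}
 \E_{\mu'}\ln(\nu/\xi_s)\ <\ \eta\Delta-2\eta^2n-4,
\end{equation}
add $q\mu'$ to $\nu$, where $q$ is the minimum of $\nu_0$ on the support of
$\mu'$.

Consider the first $T$ additions $\nu_i=\nu_{i-1}+q_i\mu_i$, and take $\nu^*$
from Step 1 for the tests involved. By (\ref{offline}) and (\ref{violated}),
$\E_{\mu_i}\ln(\nu^*/\nu_{i-1})\ge4$. Since $\nu_i\le2\nu_{i-1}$,
\[
 4\sum_iq_i\ \le\ \sum_{x,i}[\nu_i(x)-\nu_{i-1}(x)]\ln\frac{\nu^*(x)}{\nu_{i-1}(x)}
 \ \le\ \sum_x\int_0^{2\nu^*(x)}\!\ln\frac{2\nu^*(x)}v\,dv\ \le\ 2 .
\]
So the limit $\nu$ has sum at most $1$. It satisfies (\ref{violated}) for no
test, because such a test would cause infinitely many additions of the same
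size.

\paragraph{Step 3: universality.} Mix the functions $\nu$ over $n$ and $j$ with
weights $1/(n^2(n+1))$. By (\ref{dom}), $\ln(\nu/\xi)\le D-4$, with $D$ as in
the theorem. If $\mu'$ occurs in a test, then $(s,\mu',\Theta_\xi)$ is a test
for all large $s$. Letting $s\to\infty$, its deficit satisfies
$\Delta\le2n/j+jD$. For $n>D/2$ the choice $j=\lceil\sqrt{2n/D}\,\rceil$ gives
$\Delta\le5\sqrt{nD}$. For smaller $n$ this follows from $\Delta\le n$.

Finally, the distribution of $\mu$ on $X$ is a limit of such $\mu'$ in total
variation. Condition each stretch of unpredicted symbols on a sufficiently large
bound for its length. This makes the support finite and leaves the conditional
probabilities at selected nodes unchanged. On a fixed finite support, the
distributions for which $P$ is optimal form a rational polytope, in which
rational points are dense. Hence the bound on $\Delta$ holds for $\mu$. \qed

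\section{Tightness}\label{secTight}

\subsection{Results}

\begin{theorem}[The polygon is exact]\label{thSharp}
For every universal prior $\xi$, every $h\in[1/N,1]$ and every $\delta>0$ there
are a selection $I$ and a source $\mu$, for which the constant predictor $0$ is
optimal on $I$, such that
\[
 \Big|\lim_nS_{n\Theta_\mu}/n-h\Big|\le\delta,\qquad
 \limsup_nS_{n\Theta_\xi}/n\le f_N(h)+\delta .
\]
\end{theorem}

Thus the worst case does not depend on the reference machine. With five symbols,
for example, always guessing $0$ can be optimal and succeed more than $24\%$ of
the time while $\Theta_\xi$ succeeds less than $2\%$ of the time. The selections
in the proof may be very sparse. Without any selection we obtain the following.

\begin{theorem}[All symbols predicted]\label{thAll}
Call a source \emph{plain} if $0$ is a most probable next symbol after every
history and $E_{n\Theta_\mu}/n$ has a positive limit.
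\begin{itemize}
\item[(i)] For every universal prior there is a plain source with
$\liminf_nE_{n\Theta_\xi}/E_{n\Theta_\mu}>1$.
\item[(ii)] For every $c<2$ there are a universal mixture and a plain source with
$\liminf_nE_{n\Theta_\xi}/E_{n\Theta_\mu}>c$.
\end{itemize}
\end{theorem}

Both proofs give some branches their mass early. Either these branches attract
the predictions of $\Theta_\xi$, or $\xi$ outweighs them by putting extra mass on
a sibling. In the second case we abandon the sibling, and $\xi$ cannot afford
this indefinitely.

\subsection{Schedules}

A \emph{schedule} consists of a finite prefix-free set $Z$ of nonempty strings, a
rational $\Lambda>1$, and rational measures $\pi_i,R_i$ on $Z$ for the
\emph{phases} $i=1,\dots,q$. These measures are extended to prefixes by
summation. We require that
\begin{itemize}
\item the total masses $a_i$ of the $\pi_i$ are positive and sum to $1$;
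\item $\pi_i(v0)\ge\pi_i(vb)$ for all symbols $b$ and all proper prefixes $v$ of
strings in $Z$;
\item $R_1\le\dots\le R_q=\pi_1+\dots+\pi_q$ and $R_i\ge\pi_1+\dots+\pi_i$.
\end{itemize}
In phase $i$ the source will follow $\pi_i/a_i$, while $R_i$ is the mass released
so far. A node $va$ with $\pi_i(va)>0$ is \emph{beaten} in phase $i$ if
$R_i(vb)>\Lambda R_i(va)$ for some $b$.

\paragraph{The halving schedule.} Let $1\le r<N$, and let $0<\lambda\le1$ and
$\varepsilon>0$ be rational. Take $Z=\{0,\dots,r\}$ and $q=r+1$. We give the
masses before normalization. Put
\[
 \pi_1(0)=\lambda2^{r-1},\qquad \pi_i(0)=2^{r-i}\quad(2\le i\le r),\qquad
 \pi_{r+1}(0)=1+\varepsilon .
\]
For $1\le b\le r$ put $\pi_b(b)=0$. For $i\ne b$ put $\pi_i(b)=\lambda\pi_i(0)$ if
$b=1$, and $\pi_i(b)=\pi_i(0)$ if $b\ge2$. Let $t_i=\pi_1(0)+\dots+\pi_i(0)$.
Summed over all phases, symbol $1$ has mass $t_1+\lambda\varepsilon$, and each
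symbol $b\ge2$ has mass $t_b+\varepsilon$.

For $i\le r$, let $R_i(b)$ be this full mass if $1\le b\le i$, and let
$R_i(b)=t_i$ otherwise. Then symbol $i$ is the unique maximum of $R_i$. So for
$\Lambda$ close to $1$, \emph{every symbol that can occur in a phase $i\le r$ is
beaten in that phase}.

The normalizing constant is
\[
 Q=\lambda(r+1)2^{r-1}+(r-1)2^{r-1}+1+\varepsilon(r+\lambda).
\]
After normalization,
\begin{equation}\label{point}
 \Big(\sum_i\pi_i(0),\ \pi_{r+1}(0)\Big)
 =\frac1Q\Big((1+\lambda)2^{r-1}+\varepsilon,\ 1+\varepsilon\Big).
\end{equation}
In the limit $\varepsilon\to0$, this point runs from $V_{r-1}$ to $V_r$ as
$\lambda$ runs from $0$ to $1$. For $r=N-1$ and $\lambda=1$, it runs from
$V_{N-1}$ to $(1/N,1/N)$ as $\varepsilon$ runs from $0$ to $\infty$. Both paths
are straight. Hence the points (\ref{point}) approximate every point of the graph
of $f_N$.

\subsection{Rounds}

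We enumerate a semimeasure $\nu$ by moving \emph{sand}. One unit starts at the
root, and a move shifts a rational amount from a node to an extension of it. The
value $\nu(v)$ is the amount that ever reaches the subtree of $v$.

Fix a schedule and rationals $\rho,\delta>0$. A word $\alpha\in\{1,\dots,q\}^k$ is
\emph{regular} if, for each $i$, the number of occurrences of $i$ is within
$c_0k^{2/3}$ of $a_ik$. By Hoeffding's inequality we can compute an integer $c_0$
such that an i.i.d.\ sequence with law $(a_i)$ has an irregular prefix with
probability at most $\frac12$.

A \emph{round} starts from a finite prefix-free set $U$ of nodes. Each $u\in U$
carries sand $y(u)>0$, and there is no other sand in its subtree. The round runs
the following recursive procedure for the empty word, with $U$ as its set of start
nodes.

\medskip\noindent
{\sc Call}$(\alpha)$, with start nodes $U_\alpha$. If $\alpha$ is irregular,
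return. Otherwise do the following for $i=1,\dots,q$, and then return.
\begin{itemize}
\item[(a)] \emph{Release.} For all $u\in U_\alpha$ and $z\in Z$, move sand from
$u$ until the subtree of $uz$ has received $y(u)R_i(z)$. Ensure that
\begin{equation}\label{secure}
 \xi(uz)\ \ge\ \rho\,y(u)R_i(z).
\end{equation}
\item[(b)] \emph{Hand over.} In the subtree of each $uz$, take an amount
$y(u)\pi_i(z)$ that has not been handed over yet and put it on finitely many
nodes. These nodes form $U_{\alpha i}$, and $y$ denotes their sand. The sets
$U_{\alpha1},\dots,U_{\alpha q}$ must be disjoint with prefix-free union, and no
other sand may enter their subtrees during the round.
\item[(c)] Run {\sc Call}$(\alpha i)$.
\end{itemize}
The two applications below implement (a) and (b) in different ways.

Whenever a call begins, we advance the stage $s$ and inspect the calls that are
waiting in step (c). Such a call $\alpha$, in phase $i$, raises an \emph{alarm} if
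at least a fraction $\delta$ of $y(U_\alpha)$ belongs to nodes $u$ with
\begin{equation}\label{alarm}
 \xi_s(uv)>\Lambda\rho\,y(u)R_i(v)\quad\text{for some $v$ beaten in phase $i$}.
\end{equation}
The outermost call with an alarm aborts all calls below it and erases all marks
made below it. It then \emph{marks} one such node $uv$ for each such $u$, and
returns.

\begin{lemma}\label{lemRound}
Suppose that all steps (a) and (b) terminate and meet their requirements. Let
$\beta$ be $\delta/2$ times the least positive value of the $R_i$. Then one of the
following holds.

(A) The round ends. The marks are pairwise incomparable, and their subtrees hold
at least a fraction $\beta$ of the round's sand. At each mark, $\xi$ exceeds
$\Lambda\rho$ times the sand in its subtree. The remaining sand can be moved to
nodes of one arbitrarily large length that extend no mark.

(B) The round never ends. There are a sequence $i_1i_2\dots$, in which each $i$
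has frequency $a_i$, and a source $\mu$ with the following properties for all
$k$. Almost surely the sequence has a prefix $u\in U_{i_1\dots i_{k-1}}$. This
prefix is followed by $z\in Z$ with conditional probability
$\pi_{i_k}(z)/a_{i_k}$. With probability at least $1-\delta$ it satisfies
$\Theta_\xi(uv)\ne a$ for all nodes $va$ beaten in phase $i_k$.
\end{lemma}

\noindent{\sl Proof.} Note that $y(U_{\alpha i})=a_i\,y(U_\alpha)$.

Suppose the round ends. Consider the calls that returned through irregularity or
an alarm and have no ancestor that returned through an alarm. Their words form a
complete prefix code, so they partition the sand. The irregular ones hold at most
half of it. In each of the others a fraction at least $2\beta$ is marked. The
subtree of a mark $uv$ holds exactly $y(u)R_i(v)$, so (\ref{alarm}) gives the
bound on $\xi$. Distinct marks lie strictly below incomparable start nodes. They
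are therefore incomparable, and no two are siblings. So sand that is not under a
mark can descend indefinitely without meeting one.

Suppose the round never ends. The root call eventually stays in one phase $i_1$,
its subcall eventually stays in one phase $i_2$, and so on. All prefixes $\alpha$
of $i_1i_2\dots$ are regular. The distributions $y/y(U_\alpha)$ on the sets
$U_\alpha$ are consistent by (b), and they define $\mu$. None of these calls ever
raises an alarm. Hence with probability at least $1-\delta$ the node $u$ fails
(\ref{alarm}) for all $s$. For such a $u$, and $va$ beaten by $vb$ in phase
$i=i_k$, inequality (\ref{secure}) gives
\[
 \xi(uva)\le\Lambda\rho\,y(u)R_i(va)<\rho\,y(u)R_i(vb)\le\xi(uvb).
\]
So $\Theta_\xi(uv)\ne a$. \qed

\medskip
Our constructions take a parameter $w$ and are correct provided that their own
output satisfies $\xi\ge w\nu$. This can always be arranged. Let $\nu_k$ be the
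output for $w=2^{-k}$. Since $\xi$ dominates $\sum_k\nu_k/(k(k+1))$,
\begin{equation}\label{self}
 \xi\ge2^{-k}\nu_k\qquad\text{for all large }k.
\end{equation}

\subsection{Proof of Theorem \ref{thSharp}}

Fix a halving schedule, and fix distinct strings $c_1,\dots,c_q$ of equal length.
Let $\rho_j=w(1+(\Lambda-1)\beta)^j$. We define procedures $F_j$. Each takes a node
$x$ that carries sand $y$ and has no other sand in its subtree. If it terminates,
it guarantees $\xi(x)\ge\rho_jy$ and leaves its sand on a finite prefix-free set.
The procedure $F_0$ does nothing, which is correct if $\xi\ge w\nu$.

The procedure $F_{j+1}$ runs a round on its sand with $\rho=\rho_j$.
\begin{itemize}
\item In step (a) of phase $i$, it puts the newly released sand for $uz$, if there
is any, on $uzc_i$ and applies $F_j$ there. Summing over the phases so far gives
(\ref{secure}).
\item In step (b), it takes sand from the nodes $x'$ where these runs of $F_j$
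left it, and moves it to $x'c_i$.
\item It extends every start node, including the first, by enough zeros that its
length exceeds the time at which it is chosen.
\end{itemize}
If the round ends, $F_{j+1}$ moves the unmarked sand aside as in (A) and applies
$F_j$ to each node that receives some. These nodes and the marks form a
prefix-free set. If $y'\ge\beta y$ is the marked amount, then
\[
 \xi(x)\ \ge\ \Lambda\rho_jy'+\rho_j(y-y')\ \ge\ \rho_{j+1}y .
\]
Finally $F_{j+1}$ pushes all its sand to a common length and terminates.

Choose $L$ with $\rho_L>1$ and run $F_L$ at the root. By (\ref{self}) we may
assume $\xi\ge w\nu$. Then $F_L$ cannot terminate. Take the least $j$ for which
some run of $F_j$ does not terminate. We have $j\ge1$, and all runs of $F_{j-1}$
terminate. So the round of this run is in case (B). Let $\mu$ be its source and
let $I$ be the set of all its start nodes. The padding makes $I$ decidable.

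Almost surely the $k$-th prediction is made at a node of $U_{i_1\dots i_{k-1}}$,
where the next symbol has law $\pi_{i_k}/a_{i_k}$. So $0$ is optimal on $I$, and
$S_{n\Theta_\mu}/n\to\sum_i\pi_i(0)$. If $i_k\le r$, every possible symbol is
beaten, and $\Theta_\xi$ hits with probability at most $\delta$. If $i_k=r+1$, it
hits with probability at most $\pi_{r+1}(0)/a_{r+1}$. Hence
$\limsup_nS_{n\Theta_\xi}/n\le\pi_{r+1}(0)+\delta$. As $\delta$ is arbitrary, the
theorem follows from (\ref{point}). \qed

\subsection{Proof of Theorem \ref{thAll}}

Now the symbols used in step (b) are predicted as well, so they too must favour
$0$. We first treat a general schedule with $Z\subseteq\{0,1\}^*$.

Take $\rho=w$ with $\Lambda w>1$, and assume $\xi\ge w\nu$. In step (a) we put the
sand on $uz$, and (\ref{secure}) holds automatically. In step (b), if $z$ has
positive mass in only one phase, then $uz$ itself becomes a start node. Otherwise
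we append the \emph{tag} $0^{lq+i-1}1$ to a fraction $2^{-l-1}$ of the sand handed
over in phase $i$, for $l=0,1,\dots$. To keep the step finite, calls with
$|\alpha|=k-1$ use a finitely supported rational law for $l$, within total
variation $\delta2^{-k}$ of this one.

Start a round with all sand on the node $1$. Whenever a round ends, move the
unmarked sand aside as in (A), append the symbol $1$, and start a new round on
that sand. The marks of all rounds are pairwise incomparable, so together they
hold at most $1/(\Lambda w)<1$. After $m$ completed rounds they hold at least
$1-(1-\beta)^m$. Therefore some round is in case (B).

Take the source of that round and restore the exact law of the tags. This changes
it by at most $\delta$ in total variation. After an initial node in $U$, the
source now emits independent \emph{blocks}. Each block is a string from $Z$
followed by its tag, if any. Within a tag, $1$ has conditional probability $0$ or
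$\frac12$. So $0$ is optimal throughout the blocks.

We also make $0$ optimal at the start. The nodes in $U$ have the form $x1$, with
all $x$ of one length. Draw $x$ uniformly among all strings of that length. If
$x1\in U$, continue with $1$ and then the blocks with probability $y(x1)/2$. In
all other cases output zeros forever. Call this source $\mu$. It enters the blocks
with some probability $p>0$, and then with the correct distribution on $U$.

Let $e_i$ be the expected number of ones in a block of phase $i$. Let $d_i$ be the
number of nodes $v$ beaten in phase $i$ with $\pi_i(v)=a_i$. The excess
$E_{n\Theta_\xi}-E_{n\Theta_\mu}$ is the expected sum of the differences of the
conditional error probabilities, and these differences are nonnegative. With
probability at least $p(1-2\delta)$, the difference equals $1$ at $d_{i_k}$ steps
of block $k$.

Block lengths are independent and have bounded variances. Choose $m$ so that the
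expected end of block $m$ is $n+O(1)$. Replacing time $n$ by the end of block $m$
then changes the expected counts by $O(\sqrt n)$. The phases have frequencies
$a_i$, so $\mu$ is plain and
\begin{equation}\label{ratio}
 \liminf_n\frac{E_{n\Theta_\xi}}{E_{n\Theta_\mu}}\ \ge\
 1+(1-2\delta)\frac{\sum_ia_id_i}{\sum_ia_ie_i}.
\end{equation}

\paragraph{Part (i).} For $w=2^{-k}$ use the halving schedule with $r=\lambda=1$
and $\varepsilon=\Lambda=2^{k+1}$, and take $\delta=\frac14$. In phase $1$ the
symbol $0$ is certain, and $R_1(1)/R_1(0)=1+\varepsilon>\Lambda$. So $d_1=1$. The
claim follows from (\ref{self}) and (\ref{ratio}).

\paragraph{Part (ii).} For any schedule choose a rational $w\in(1/\Lambda,1)$ and
a universal mixture $\xi'$, and set $\xi=w\nu+(1-w)\xi'$. The construction only
reads lower approximations of $\xi$. It can compute these from $\xi'_s$ and its own
current sand, so the definition is not circular. The result is a universal mixture
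with $\xi\ge w\nu$. It remains to make the quotient in (\ref{ratio}) close to $1$.

Fix a rational $\theta\in(0,1)$ and positive integers $M,H,L$ with $L>M$. The
phases are the words $\sigma$ over $\{1,\dots,M\}$ of length at most $H$. Their
weights satisfy $a_{\sigma j}=\theta2^{-j-1}a_\sigma$ and sum to $1$. Each phase
owns $L$ positions $(\sigma,1),\dots,(\sigma,L)$. Define the lists
\[
 B_\sigma=(\sigma,1)\,B_{\sigma1}\,(\sigma,2)\,B_{\sigma2}\cdots
 (\sigma,M)\,B_{\sigma M}\,(\sigma,M+1)\cdots(\sigma,L),
\]
where $B_{\sigma j}$ is empty if $|\sigma|=H$. The list of the empty word numbers
all positions as $1,\dots,J$.

Let $Z=\{0^{t-1}1:1\le t\le J\}\cup\{0^J\}$. The measure $\pi_\sigma$ gives mass
$a_\sigma2^{-j}$ to the string with its $1$ at position $(\sigma,j)$, and mass
$a_\sigma2^{-L}$ to $0^J$. So $1$ always has conditional probability $0$ or
$\frac12$. Only $0^J$ needs a tag, and hence $e_\sigma=1$.

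Order the phases by their last positions. Let $R_\sigma$ give the full mass
$\sum_{\sigma'}\pi_{\sigma'}(z)$ to $z=0^J$ and to every $z$ whose $1$ is at or
before position $(\sigma,L)$. It gives $0$ to all other $z$.

Let $\tau j$ be a prefix of $\sigma$, and let $t$ be the position $(\tau,j)$. It
precedes all positions of $\sigma$, so $\pi_\sigma(0^t)=a_\sigma$. Moreover,
\[
 R_\sigma(0^{t-1}1)=a_\tau2^{-j},\qquad
 R_\sigma(0^t)\le2^{-L}+2a_{\tau j}=2^{-L}+\theta a_\tau2^{-j}.
\]
Here we used that $\tau j$ and its extensions have total weight at most
$2a_{\tau j}$. The weights do not depend on $L$. So for $1<\Lambda<1/\theta$ and
large $L$ all these nodes $0^t$ are beaten, and $d_\sigma\ge|\sigma|$.

The total weight of the words of length $k$ is proportional to $\phi^k$, where
$\phi=\theta(1-2^{-M})/2$. Thus $\sum_\sigma a_\sigma|\sigma|\to\phi/(1-\phi)$ as
$H\to\infty$. This tends to $1$ as $\theta\to1$ and $M\to\infty$. Taking $\delta$
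small in (\ref{ratio}) completes the proof. \qed

\section{Generalizations}

\subsection{Countable Alphabets}
The proof of Theorem \ref{thSeq} applies unchanged to a countable alphabet if the
$\xi_s$ are chosen with finite support. So does the proof of Theorem \ref{thHit},
for all $r\ge1$. In Step 3 one additionally conditions each symbol on a large
finite set, chosen to contain $P(u)$. By (\ref{hit}), a positive hit rate of a
computable informed predictor then still forces a positive hit rate of
$\Theta_\xi$.

\subsection{Prediction without Selection}
For $I=\A^*$ the bound (\ref{polygon}) holds, but we have not shown that the whole
polygon is attained. We also do not know whether the worst error ratio on plain
sources depends on the prior. By Theorems \ref{thSeq} and \ref{thAll} it always
lies in $(1,2]$, and its supremum over priors is $2$.

\section{Summary}

A computable best guess is not enough to make Solomonoff's predictor
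asymptotically optimal, whichever universal prior is used. The loss is
nevertheless limited. Asymptotically the errors grow by a factor of at most $2$,
and the hits shrink by a factor of at most $2^{N-1}$. For prediction at computably
selected steps, the polygon $f_N$ is the exact trade-off for every universal prior.

\end{document}
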